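# The Value of Noise-Dependent Probing in Closed-Loop Identification of ARMAX Systems with Perturbation Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probing signal that is computed online can react to the noise in the loop, whereas a precomputed signal cannot. We determine how much this ability can be worth for single-input single-output ARMAX systems with Gaussian innovations, zero reference and a fixed stabilizing controller. Designs are compared by their long-run information matrices and may depend on the true parameters. Under a symmetric hard limit on either the probing signal or the output perturbation, reacting to the noise improves on periodic signals by at most the factor $1+\sqrt\pi/2\approx1.886$. When both limits are imposed, the factor is $2$. Over systems of arbitrary order, both constants are sharp, even for the D-criterion. For a class of minimum-phase loops that are informative without probing, we also derive a closed-form relay design. Its information gain is of first order in the perturbation limit, while that of any noise-independent signal is at most of second order.

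## 1 Introduction

The accuracy of an identified model depends on how the system is excited [2,3]. When a controller must stay in operation, the usual approach is to add an external signal that is independent of the noise, and to weigh the information it brings against the output perturbation it causes [4,7].

Hu, Zachariah, Wigren and Stoica [1] instead compute the probing signal recursively, subject to hard limits on the signal and on the output perturbation. Their signal depends on the innovations, and their informativeness analysis permits this dependence. Such a design differs from a precomputed one in two ways: it can learn the parameters, and it can react to the noise. The second ability remains even when the parameters are known accurately. In this paper, we ask what it is worth.

Related comparisons have been made under other constraints. Feedback can be beneficial when the controller is a design variable and signal powers are limited [5,6,7]. For stable, fully observed systems with a power constraint, periodic inputs are optimal up to constant factors [8,9]. The recent bounds in [10] concern inputs with zero conditional mean, for which the correlation studied here vanishes. Under an input amplitude limit, Manchester [11] compares open-loop inputs with a convex relaxation. To our knowledge, the largest possible gain from noise dependence under hard limits has not been determined.

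For Gaussian innovations, zero reference and symmetric limits, our contributions are:

- An *upper bound* on the gain over periodic signals, in the positive semidefinite order. It is $1+\sqrt\pi/2$ under one limit and $2$ under both.
- A proof that both constants are *sharp* for the D-criterion when the system order is unrestricted. A second limit thus strictly increases the largest possible gain.
- A *closed-form* relay design with a first-order information gain and a sharp determinant bound. It applies to minimum-phase systems without extra delay and with $n_c\le n_a$, provided that the controller is stable, the unprobed loop is informative and the input limit is inactive.

The upper bound $2$ is elementary and rests on the matrix inequality that Cover and Pombra [12] used for feedback capacity. Our contribution in that case is its sharpness under hard limits.

Section 2 states the problem, Section 3 establishes the two constants, and Section 4 derives the relay. Section 5 gives examples, including one in which the one-step rule of [1] is arbitrarily worse than no probing.

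*Notation:* $q^{-1}$ delays a signal by one sample. A polynomial in $q^{-1}$ is monic if its constant term is $1$. It is stable if it has a stable causal inverse. We write $P\preceq Q$ when $Q-P$ is positive semidefinite. The spectral measure $\mu$ of a stationary signal $z$ is defined by $\mathbb E[z_tz_{t-i}]=\int \mathrm e^{\mathrm i\nu i}\,\mu(d\nu)$.

## 2 Problem formulation

As in [1], we consider the loop
$$
A(q)\tilde y_t=q^{-n_d}B(q)\tilde u_t+C(q)e_t,\qquad \tilde u_t=-K(q)\tilde y_t+d_t, \tag{1}
$$
where $d_t$ is the probing signal. The polynomials $A$ and $C$ are monic of orders $n_a$ and $n_c$, and $B=\sum_{i=1}^{n_b}b_iq^{-i}\ne0$. The controller is $K=L/M$ with $M$ monic. All $n=n_a+n_b+n_c$ coefficients are estimated. Leading coefficients of $B$ may vanish, so the expanded parameterization of [1] is included.

**Assumption 1 (Gaussian innovations).** The $e_t$ are independent $\mathcal N(0,\lambda)$ variables, with $\lambda>0$.

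**Assumption 2 (Stability).** The polynomials $C$ and $AM+q^{-n_d}BL$ are stable.

The output is $\tilde y_t=y_t+\delta_t$, where $y_t$ is the output without probing and
$$
\delta_t=G_d(q)d_t,\qquad G_d=\frac{q^{-n_d}BM}{AM+q^{-n_d}BL}.
$$
We impose the limits
$$
|d_t|\le d_{\max},\qquad |\delta_t|\le\delta_{\max}. \tag{2}
$$
Both are positive, and one of them may be infinite.

**Definition 1 (Probing signals).** A signal $d$ is *admissible* if it is bounded by a constant, is jointly stationary with $e$, satisfies (2) almost surely, and is causal in the sense that $e_{t+1}$ is independent of $\{e_s,d_s\}_{s\le t}$. It is *independent* if it is independent of the whole sequence $e$. It is *periodic* if it is a fixed periodic sequence with a uniformly random starting point, independent of $e$.

The negative gradient of the prediction error at the true parameters is
$$
\psi_t=\frac1{C(q)}\big[\tilde u_{t-n_d-1}\cdots\tilde u_{t-n_d-n_b}\;\;{-\tilde y_{t-1}}\cdots{-\tilde y_{t-n_a}}\;\;e_{t-1}\cdots e_{t-n_c}\big]^\top .
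$$
By linearity, $\psi_t=\psi^0_t+\Psi(q)d_t$, where $\Psi$ is a stable filter and $\psi^0_t$ is the output of a stable filter driven by $e$. We define the information matrix $\mathcal I(d)=\mathbb E[\psi_t\psi_t^\top]$, which is $\lambda$ times the Fisher information per sample [3]. It decomposes as
$$
\mathcal I(d)=\mathcal I(0)+\mathcal X+\mathcal X^\top+\mathcal D(d), \tag{3}
$$
where $\mathcal X=\mathbb E[\psi_t^0(\Psi d_t)^\top]$ and $\mathcal D(d)=\mathbb E[(\Psi d_t)(\Psi d_t)^\top]$. Independent signals have $\mathcal X=0$.

The *aim* is to compare admissible signals with independent admissible signals. Both may be tuned to the true parameters, so the comparison isolates the effect of reacting to the noise.

**Remark 1.** Recursive designs are not stationary, but our upper bounds cover them. Suppose that a causal signal is bounded by a constant and satisfies (2). Shift $(d,e)$ by a time drawn uniformly from $\{1,\dots,T\}$, and take a weak limit along a subsequence as $T\to\infty$. The limit is stationary, the bounds and causality are preserved, and second moments converge. Hence every limit point of $T^{-1}\sum_{t=1}^T\mathbb E[\psi_t\psi_t^\top]$ is the information matrix of an admissible signal.

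## 3 Analysis

We first bound the gain and then show that the bounds cannot be lowered. Define
$$
\Gamma_1=1+\frac{\sqrt\pi}{2},\qquad \Gamma_2=2 .
$$

### 3.1 Upper bound on the gain

Periodic signals are as good as general independent ones.

**Lemma 1.** *Under Assumptions 1 and 2, the information matrix of any independent admissible signal is a limit of information matrices of periodic admissible signals.*

The proof is given in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let exactly $j\in\{1,2\}$ of the limits in (2) be finite. For every admissible $d$ and every $\varepsilon>0$, there is a periodic admissible $d'$ such that*
$$
\mathcal I(d)\preceq\Gamma_j\,\mathcal I(d')+\varepsilon I .
$$

**Proof.** By Lemma 1, it suffices to find an independent $d'$. For random vectors $a,b$ and any $\beta>0$,
$$
\mathbb E[ab^\top+ba^\top]\preceq\beta\,\mathbb E[aa^\top]+\beta^{-1}\mathbb E[bb^\top]. \tag{4}
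$$
Let $d^{(1)}$ have the law of $d$ and be independent of $e$. It is admissible, and $\mathcal I(d^{(1)})=\mathcal I(0)+\mathcal D(d)$. Using (4) with $\beta=1$ in (3) gives $\mathcal I(d)\preceq2\mathcal I(d^{(1)})$, which settles $j=2$.

Now let $j=1$. Write the limit as $|z_t|\le1$, where $z=Fd$ and $F$ is $1/d_{\max}$ or $G_d/\delta_{\max}$. Let $\bar d_t$ be the projection of $d_t$ onto the closed linear span of $\{e_s\}_{s\in\mathbb Z}$. This is a stationary signal with an absolutely continuous spectral measure $\mu$, and
$$
\mathcal X=\mathbb E[\psi^0_t(\Psi\bar d_t)^\top].
$$
The projection of $z_t$ is $\bar z_t=F\bar d_t$, which is Gaussian. Its variance $m_0=\int|F|^2d\mu$ therefore satisfies
$$
m_0=\mathbb E[z_t\bar z_t]\le\mathbb E|\bar z_t|=\sqrt{2m_0/\pi}.
$$
Thus $m_0\le2/\pi$. If $m_0=0$, then $\mu=0$ because $F$ has finitely many zeros. In that case $\mathcal X=0$ and $d^{(1)}$ suffices.

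Otherwise, we imitate $\bar d$ by a square wave of random frequency. Draw $\Omega$ from $|F|^2\mu/m_0$ and a uniform phase $\varphi$, independently of each other and of $e$. Let $\sum_{k=1}^J\alpha_k\cos kx$ be a Fejér mean of $\operatorname{sign}(\cos x)$. It is bounded by $1$, and $\alpha_1\to4/\pi$ as $J\to\infty$. Set
$$
d^{(2)}_t=\sum_{k=1}^J\alpha_k\operatorname{Re}\frac{\mathrm e^{\mathrm ik(\Omega t+\varphi)}}{F(\mathrm e^{\mathrm ik\Omega})}
$$
if $\Omega$ belongs to $E_\eta=\{\nu:\min_{1\le k\le J}|F(\mathrm e^{\mathrm ik\nu})|\ge\eta\}$, and set $d^{(2)}=0$ otherwise. This signal is bounded and $|Fd_t^{(2)}|\le1$, so it is independent and admissible.

Given $\Omega$, its harmonics are uncorrelated. Keeping only the first one yields
$$
\mathcal D(d^{(2)})\succeq\frac{\alpha_1^2}{2m_0}\int_{E_\eta}\operatorname{Re}(\Psi\Psi^*)\,d\mu .
$$
As $\eta\to0$ and then $J\to\infty$, the right side tends to
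$$
\frac{8}{\pi^2m_0}\mathcal D(\bar d)\succeq\frac4\pi\mathcal D(\bar d).
$$
Take $\beta=\sqrt\pi/2$. For suitable $J$ and $\eta$, we then have $\beta^{-1}\mathcal D(\bar d)\preceq\beta\,\mathcal D(d^{(2)})+\varepsilon I$, and (4) gives
$$
\mathcal X+\mathcal X^\top\preceq\beta\,\mathcal I(d^{(2)})+\varepsilon I .
$$
Hence $\mathcal I(d)\preceq\mathcal I(d^{(1)})+\beta\,\mathcal I(d^{(2)})+\varepsilon I$. It remains to let $d'$ equal $d^{(1)}$ with probability $1/(1+\beta)$, and $d^{(2)}$ otherwise. ∎

**Remark 2.** When $\mathcal I(d)\succ0$, the term $\varepsilon I$ can be absorbed into an arbitrarily small increase of $\Gamma_j$. A single periodic signal then comes within that factor for the asymptotic variance of every linear function of the parameters. The power fractions $2/\pi$ and $8/\pi^2$ in the proof are classical in the theory of hard limiters [13,14].

### 3.2 Sharpness of the bounds

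Theorem 1 bounds the gain in the D-criterion $(\det\mathcal I)^{1/n}$ by $\Gamma_j$. To approach this bound, a design must gain almost the full factor in almost all parameter directions at once.

**Theorem 2.** *Fix one of the three configurations: input limit only, output limit only, or both limits. Let $j$ be the number of finite limits, and let $0<\Gamma<\Gamma_j$. There exist a loop (1) with $A=C=1$ that satisfies Assumptions 1 and 2, values of the limits, and an admissible $d$ such that*
$$
\det\mathcal I(d)>\Gamma^n\sup_{d'}\det\mathcal I(d'),
$$
*where the supremum is over all independent admissible signals.*

We will construct a loop in which the noise excites $N$ slowly varying tones, which the probing signal tracks. Under one limit, a single tone suffices. Under two limits we use many tones, and the output limit suppresses the harmonics on which a square wave relies.

Two lemmas prepare for the construction. Write a point $Z\in\mathbb C^N$ as $Z_l=p_l\mathrm e^{\mathrm i\phi_l}/\sqrt2$, and let
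$$
X(Z)=\sum_{l=1}^Np_l\cos\phi_l,\qquad \mathcal L=\sum_{l=1}^N\big(\partial_{\phi_l}^4+\partial_{\phi_l}^2\big).
$$
The operator $\mathcal L$ multiplies $\mathrm e^{\mathrm ik\cdot\phi}$ by $\ell(k)=\sum_lk_l^2(k_l^2-1)$. Thus $\ell(k)=0$ if $\max_l|k_l|\le1$, and $\ell(k)\ge12$ otherwise.

A *profile* is a continuous, compactly supported function $f:\mathbb C^N\to[-1,1]$ that is symmetric in its arguments and has a finite expansion
$$
f=\sum_{k\in\mathcal K}f_k,\qquad \mathcal K=\{-J,\dots,J\}^N .
$$
Here $f_k$ depends on the angles only through the factor $\mathrm e^{\mathrm ik\cdot\phi}$. We always take $J\ge9$, and we write $[l]$ for the $l$th unit vector in $\mathbb Z^N$.

Let $Z$ have independent circular Gaussian entries with $\mathbb E|Z_l|^2=\sigma_0^2/N$, so that $X(Z)\sim\mathcal N(0,\sigma_0^2)$. Define
$$
v(f)=\sum_{l=1}^N\mathbb E\big|Z_l+\sqrt2f_{[l]}(Z)\big|^2 .
$$

**Lemma 2.** *Let $\varepsilon>0$.*

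*(a) For $N=1$ and $\sigma_0^2=8/\pi^2$, there is a profile with $v(f)\ge2\Gamma_1\sigma_0^2-\varepsilon$.*

*(b) For $\sigma_0^2=2/\pi$ and any $\delta_{\max}>0$, there are $N$ and a profile with $v(f)\ge2\Gamma_2\sigma_0^2-\varepsilon$ and $|\mathcal Lf|\le\delta_{\max}/2$.*

The next lemma bounds the power that a bounded signal can place at the tones. Let $\omega\in(0,\pi)^N$ be such that $\omega_1,\dots,\omega_N,\pi$ are rationally independent.

**Lemma 3.** *Let $z$ be stationary, with $|z_t|\le1$ and spectral measure $\mu$. Put*
$$
W_1=2\sum_{l}\mu\{\omega_l\},\qquad W_2=\sum_{2\le\max_l|k_l|\le9}\mu\{k\cdot\omega\},
$$
*with frequencies taken modulo $2\pi$.*

*(a) If $N=1$, then $W_1\le8/\pi^2$.*

*(b) For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that*
$$
\sqrt{W_1}\le\sqrt{2/\pi}+\varepsilon+c_\varepsilon\sqrt{W_2}.
$$

The lemmas are proved in Appendices B and C.

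**Proof of Theorem 2.** Let $\sigma_0^2=8/\pi^2$ if $j=1$, and $\sigma_0^2=2/\pi$ if $j=2$. Choose $\varepsilon>0$ so that
$$
2\Gamma_j\sigma_0^2-\varepsilon>\Gamma\big(\sigma_0^2+(\sigma_0+2\varepsilon)^2\big). \tag{5}
$$
If $j=1$, set the finite limit to $1$. If $j=2$, set $d_{\max}=1$ and $\delta_{\max}=\varepsilon/c_\varepsilon$. Take $N$ and $f$ from Lemma 2, and take $\omega$ as above.

*Step 1: The loop.* If $j=1$, let $P=1$. If $j=2$, let $P$ be a real monic polynomial with $P(\mathrm e^{\pm\mathrm i\omega_l})=1$ for all $l$, and with $P(\mathrm e^{\mathrm ik\cdot\omega})=\ell(k)$ for all other $k\in\mathcal K$. It exists by Lagrange interpolation, since the nodes are distinct and the data are conjugate symmetric.

For radii $r_l\in(0,1)$, define
$$
\Pi_r=\prod_{l=1}^N\big(1-r_l\mathrm e^{\mathrm i\omega_l}q^{-1}\big)\big(1-r_l\mathrm e^{-\mathrm i\omega_l}q^{-1}\big).
$$
Let $\Pi_\rho$ be the same product with all radii equal to $\rho\in(0,1)$. Take $A=C=1$ and $n_d=0$, and define the rest of the loop and a signal $z$ as follows.

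| Case | $B$ | $M$ | $L$ | $z_t$ |
|---|---|---|---|---|
| $d_{\max}=1$ | $q^{-1}\Pi_r$ | $P\,\Pi_r$ | $q(\Pi_\rho-P)$ | $d_t$ |
| $d_{\max}=\infty$ | $q^{-1}\Pi_\rho$ | $\Pi_\rho$ | $q(\Pi_r-1)$ | $\delta_{t+1}$ |

In both cases $M+BL=\Pi_r\Pi_\rho$ is stable, admissible signals have $|z_t|\le1$, and
$$
\Pi_\rho\tilde u_t=Pz_t+x_t,\qquad x_t=-\frac{L}{\Pi_r}e_t . \tag{6}
$$
In the first case, $\delta_{t+1}=(P\Pi_r/\Pi_\rho)z_t$. In the second, any bounded causal $z$ is produced by the bounded causal signal $d=(\Pi_r/\Pi_\rho)z$.

Introduce the filtered signals
$$
\zeta_{l,t}=\Lambda_l(q)(Pz_t+x_t),\qquad \Lambda_l=\frac{\sqrt2\,(1-\rho)}{1-\rho\,\mathrm e^{\mathrm i\omega_l}q^{-1}} .
$$
The polynomials $\Lambda_l\Pi_\rho$ and their conjugates form a basis of the polynomials of degree below $2N$. Hence there is an invertible real matrix $\Theta$ with
$$
[\operatorname{Re}\zeta_t;\operatorname{Im}\zeta_t]=\Theta\,[\tilde u_t\cdots\tilde u_{t-2N+1}]^\top. \tag{7}
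$$
On the unit circle, $|\Lambda_l|\le\sqrt2=\Lambda_l(\mathrm e^{\mathrm i\omega_l})$. As $\rho\to1$, the filter $\Lambda_l$ tends to zero uniformly away from $\omega_l$.

*Step 2: The noise.* Fix $\rho$ close to $1$. Then $L(\mathrm e^{\mathrm i\omega_l})\neq0$, also in the limit where all $r_l=1$. Partial fractions give
$$
x_t=X(Z_t)+R(q)e_t,\qquad Z_{l,t}=r_l\mathrm e^{\mathrm i\omega_l}Z_{l,t-1}+\gamma_le_t .
$$
As the radii $r_l$ tend to $1$, the polynomial $R$ converges and $\gamma_l\to\gamma_l^\circ\ne0$. Choose
$$
1-r_l^2=N\lambda|\gamma_l^\circ|^2/\sigma_0^2
$$
and let $\lambda\to0$. Then $\mathbb E|Z_{l,t}|^2\to\sigma_0^2/N$. All other second moments of $Z_t$, and the variance of $Re_t$, are $O(\lambda)$. Thus $Z_t$ converges in law to the Gaussian vector $Z$ used to define $v(f)$. With $U=\operatorname{diag}(\mathrm e^{\mathrm i\omega_l})$, we also have $Z_{t-i}-U^{-i}Z_t\to0$ in mean square for each fixed $i$.

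*Step 3: The noise-dependent signal.* Define $Z'_t$ in the same way as $Z_t$, but with $e_t$ replaced by $e_t\mathbf 1\{|e_t|\le\lambda^{1/4}\}$. The removed part has zero mean and variance $o(\lambda)$, so $Z'_t-Z_t\to0$ in mean square. We use the signal
$$
z_t=f(Z'_t).
$$

For fixed $i$, the relation $Z'_t=\operatorname{diag}(r)^iU^iZ'_{t-i}+O(\lambda^{1/4})$ holds uniformly over all noise sequences. Since $f$ is continuous with compact support, it follows that $z_{t-i}-f(U^{-i}Z'_t)\to0$ uniformly. Consequently, if the impulse responses of filters $F_\lambda$ converge in $\ell_1$ to that of $F$, then
$$
F_\lambda(q)z_t-\sum_{k\in\mathcal K}F(\mathrm e^{\mathrm ik\cdot\omega})f_k(Z'_t)\to0\quad\text{uniformly as }\lambda\to0. \tag{8}
$$

For $j=1$, the signal is admissible. For $j=2$, apply (8) to $F_\lambda=P\Pi_r/\Pi_\rho$. The limit $F$ vanishes at the frequencies $\pm\omega_l$, where $\ell$ is also zero. At the other frequencies $k\cdot\omega$, it tends to $\ell(k)$ as $\rho\to1$. Therefore $\delta_{t+1}$ is uniformly close to $\mathcal Lf(Z'_t)$. By Lemma 2(b), the signal is admissible when $\rho$ is close to $1$ and $\lambda$ is small enough.

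Next, apply (8) to $\Lambda_lP$, and apply Step 2 to $\Lambda_lx_t$. As $\lambda\to0$ and then $\rho\to1$, we obtain
$$
\Lambda_lx_t-Z_{l,t}\to0,\qquad \Lambda_lPz_t-\sqrt2f_{[l]}(Z_t)\to0 \tag{9}
$$
in mean square. The law of the vector with entries $Z_l+\sqrt2f_{[l]}(Z)$ is invariant under permutations and under rotations of individual coordinates. Hence the covariance matrix $\Sigma$ of (7) satisfies
$$
\Sigma\to\frac{v(f)}{2N}I_{2N}. \tag{10}
$$
Fix a sequence of loops with $\rho\to1$ and $r_l\to1$, along which the signal is admissible and (9) and (10) hold.

*Step 4: Independent signals.* For each loop in the sequence, let $V$ be the supremum of $\mathbb E|\zeta_t|^2$ over independent admissible signals. We claim that
$$
\limsup V\le\sigma_0^2+(\sigma_0+2\varepsilon)^2. \tag{11}
$$
Choose any such signal for each loop, and let $\mu'$ be the spectral measure of the corresponding $z$. By independence and (9),
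$$
\mathbb E|\zeta_t|^2=\sigma_0^2+o(1)+\int|P|^2\sum_l|\Lambda_l|^2\,d\mu' .
$$
Every subsequence has a further subsequence along which $z$ converges in law to a stationary signal bounded by $1$. The measures $\mu'$ then converge weakly to its spectral measure $\mu$. The integrand is at most $2|P|^2+o(1)$, and it tends to zero uniformly away from the $\omega_l$. Since $P(\mathrm e^{\mathrm i\omega_l})=1$, the upper limit of the integral is at most $W_1$.

For $j=1$, Lemma 3(a) now gives (11). For $j=2$, the output limit implies
$$
\int|P\Pi_r/\Pi_\rho|^2\,d\mu'\le\delta_{\max}^2 .
$$
At the frequencies that enter $W_2$ we have $P\ge12$, and $\Pi_r/\Pi_\rho\to1$ uniformly near them. The integrand thus eventually exceeds $1$ on a fixed open neighborhood of these frequencies. Weak convergence gives $W_2\le\delta_{\max}^2$, and Lemma 3(b) gives (11).

By (5), (10), (11) and Lemma 2, we can fix one loop for which
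$$
\det\Sigma>\Big(\frac{\Gamma V}{2N}\Big)^{2N}. \tag{12}
$$

*Step 5: Interleaving.* This loop has $2N+1$ parameters, while (12) covers $2N$ directions. To make the last direction negligible, replace $q$ by $q^m$ in $B$, $L$ and $M$. The new model has delay $m-1$ and $n=2Nm+1$ coefficients, all of which are estimated.

Each residue class of times modulo $m$ carries a separate copy of the old loop. The gradient consists of $n$ consecutive inputs. It therefore contains $2N$ consecutive inputs from each class, and one further input. Apply $\Theta$ to each of the $m$ groups.

An independent admissible $d'$ restricts to an independent admissible signal on each class. Hadamard's inequality and the arithmetic–geometric mean inequality give
$$
\det\mathcal I(d')\le c'\,|\det\Theta|^{-2m}\Big(\frac{V}{2N}\Big)^{2Nm}.
$$
Here $c'$ is the supremum of $\mathbb E\tilde u_t^2$ in the old loop, which is finite by (6).

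Let $d$ run the design of Step 3 on each class. The classes are independent, and second moments dominate covariances. Hence
$$
\det\mathcal I(d)\ge c\,|\det\Theta|^{-2m}(\det\Sigma)^m,
$$
where $c$ is the error variance of the best affine prediction of $\tilde u_t$ from the preceding $2N$ inputs in the old loop.

We have $c>0$. Indeed, $\tilde u$ is a stationary function of independent innovations, so its autocovariance tends to zero. It is nonconstant by (12). An exact linear recursion would force its spectrum to have finite support, which is incompatible with these two facts.

The constants $c$ and $c'$ do not depend on $m$. By (12), the theorem follows for large $m$. ∎

**Remark 3.** The extremal loops have high order and narrow resonances. In the two-limit case, the stabilizing controller is not itself stable. Section 5 shows that a one-parameter model already gains a factor of about $1.80$.

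## 4 Relay design method

We now show that noise dependence helps in every loop of the following class.

**Assumption 3 (Informative minimum-phase loop).** We have $n_d=0$ and $n_c\le n_a$, the polynomials $qB$ and $M$ are stable, and $\mathcal I(0)\succ0$.

### 4.1 Parameterization

Under Assumption 3, the filter $qG_d$ has a stable causal inverse, so $\delta_{t+1}$ can be chosen freely at time $t$. We have $\Psi d_t=\Psi_\delta\delta_t$, with the stable filter
$$
\Psi_\delta=\frac1C\Big[\frac ABq^{-1}\cdots\frac ABq^{-n_b}\;\;{-q^{-1}}\cdots{-q^{-n_a}}\;\;0\cdots0\Big]^\top .
$$
Let $h=[b_1\cdots b_{n_b}\;\;a_1-c_1\cdots a_{n_a}-c_{n_a}\;\;0\cdots0]^\top$, where $c_i=0$ for $i>n_c$. Then $h^\top\psi_t=\tilde y_t-e_t$ and $h^\top\Psi_\delta=1$. In particular,
$$
\sigma^2\triangleq h^\top\mathcal I(0)h=\mathbb Ey_t^2-\lambda>0 .
$$
This is the amount by which the nominal output variance exceeds its value under minimum variance control.

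Following [1], partition $\psi_t=[\tau_t;\xi_t]$, where $\tau_t$ is a scalar. The signals filtered by $1/C$ satisfy $A\tilde y^F=B\tilde u^F+e$ and $Ce^F=e$. These equations, together with shifts of the remaining entries, give
$$
\xi_{t+1}=\Phi\xi_t+g\tau_t+g_ee_t, \tag{13}
$$
where $\Phi$, $g$ and $g_e$ depend only on the system parameters.

### 4.2 Closed-form probing signal

In the unprobed loop, regress $\tau^0_t$ on $\xi^0_t$:
$$
\tau^0_t=\kappa^\top\xi^0_t+w_t,\qquad \mathbb E[w_t\xi^0_t]=0 .
$$
Since $\mathcal I(0)\succ0$, the residual has variance $\sigma_w^2>0$. With $\Phi_\kappa=\Phi+g\kappa^\top$, define
$$
\eta_{t+1}=\Phi_\kappa\eta_t+gw_t,\qquad \Delta_t=\begin{bmatrix}\kappa^\top\eta_t+w_t\\ \eta_t\end{bmatrix},\qquad s_t=h^\top\Delta_t .
$$
We show below that $\Phi_\kappa$ is stable. The variable $s_{t+1}$ is a linear function of the innovations up to time $t$. The proposed signal is
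$$
\boxed{\;d_t=\delta_{\max}\,\big(qG_d(q)\big)^{-1}\operatorname{sign}(s_{t+1})\;} \tag{14}
$$
It gives $|\delta_t|=\delta_{\max}$. It is admissible whenever $d_{\max}$ is at least $\delta_{\max}$ times the $\ell_1$ norm of the impulse response of $(qG_d)^{-1}$.

To interpret (14), note that the feedback law $\tau_t=\kappa^\top\xi_t$ would make the information matrix singular. The signal $s_t$ is the nominal output minus the output under that law. The relay thus pushes the output away from that of an uninformative loop.

**Theorem 3.** *Under Assumptions 1–3, the signal (14) satisfies*
$$
\mathcal I(d)=\mathcal I(0)+\delta_{\max}Q_1+\delta_{\max}^2Q_2,
$$
*where $Q_1$ and $Q_2$ are nonzero positive semidefinite matrices that do not depend on $\delta_{\max}$. For every $\delta_{\max}\in(0,\infty)$,*
$$
\frac{\det\mathcal I(d)}{\det\mathcal I(0)}\ge1+2\sqrt{\frac2\pi}\,\frac{\delta_{\max}}{\sigma}+\frac{\delta_{\max}^2}{\sigma^2}. \tag{15}
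$$
*If $n=1$, then equality holds and no admissible signal does better. In contrast, every independent admissible $d'$ satisfies*
$$
\mathcal I(d')\preceq\mathcal I(0)+\delta_{\max}^2\sup_\nu|\Psi_\delta(\mathrm e^{\mathrm i\nu})|^2\,I . \tag{16}
$$

**Proof.** The three terms in $\xi^0_{t+1}=\Phi_\kappa\xi^0_t+gw_t+g_ee_t$ are uncorrelated. The covariance $\Xi\succ0$ of $\xi_t^0$ therefore satisfies
$$
\Xi=\Phi_\kappa\Xi\Phi_\kappa^\top+\sigma_w^2gg^\top+\lambda g_eg_e^\top . \tag{17}
$$
Suppose that $a^*\Phi_\kappa=\varrho\,a^*$, with $a\neq0$ and $|\varrho|\ge1$. Then (17) forces $|\varrho|=1$ and $a^*g=a^*g_e=0$, so that $a^*\xi^0_{t+1}=\varrho\,a^*\xi^0_t$. This is impossible, since $a^*\xi^0_t$ has positive variance and a decaying autocovariance. Thus $\Phi_\kappa$ is stable.

The vector $\Delta_t$ obeys (13) without noise. Its entries are therefore lags of stationary signals $u'$, $-y'$ and $e'$ with $Ay'=Bu'$ and $Ce'=0$. It follows that $e'=0$ and $s=Bu'-(A-C)y'=Cy'$. Hence
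$$
\Delta_t=\Psi_\delta s_t .
$$
Since $\Delta_t$ is not identically zero, $s_t$ has a standard deviation $\sigma_s>0$.

Let $D=\mathbb E[\Delta_t\Delta_t^\top]$ and $H=\mathcal I(0)-\operatorname{cov}(\psi^0_t-\Delta_t)$. Expanding the covariance gives
$$
\mathbb E[\psi_t^0\Delta_t^\top+\Delta_t\psi_t^{0\top}]=H+D. \tag{18}
$$
With $S=[\kappa^\top;I]$, we have $\psi^0_t-\Delta_t=S\xi'_t$, where $\xi'_{t+1}=\Phi_\kappa\xi'_t+g_ee_t$. Comparison with (17) shows that $\Xi'=\operatorname{cov}(\xi'_t)\preceq\Xi$. Therefore
$$
H=S(\Xi-\Xi')S^\top+\operatorname{diag}(\sigma_w^2,0,\dots,0)\succeq0 .
$$

The signals $s$ and $\psi^0$ are jointly Gaussian. Regressing on $s_t$ gives Bussgang's identity [13],
$$
\mathbb E[\psi^0_{t'}\delta_t]=\alpha\,\mathbb E[\psi^0_{t'}s_t]\quad\text{for all }t,t',\qquad \alpha=\sqrt{2/\pi}\,\frac{\delta_{\max}}{\sigma_s}.
$$
Combining this with (3) and (18), we obtain
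$$
\mathcal I(d)=\mathcal I(0)+\alpha(H+D)+\mathcal D(d),
$$
which has the stated form.

For $Q\succeq0$ and $a\ne0$, we have $\operatorname{tr}(\mathcal I(0)^{-1}Q)\ge a^\top Qa/a^\top\mathcal I(0)a$. Use $a=[1;-\kappa]$ for $H$, and $a=h$ for the other two matrices. This gives
$$
\operatorname{tr}(\mathcal I(0)^{-1}H)\ge1,\qquad \operatorname{tr}(\mathcal I(0)^{-1}D)\ge\frac{\sigma_s^2}{\sigma^2},\qquad \operatorname{tr}(\mathcal I(0)^{-1}\mathcal D(d))\ge\frac{\delta_{\max}^2}{\sigma^2}.
$$
In particular, $Q_1$ and $Q_2$ are nonzero. Inequality (15) follows from $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$, and from $1+\sigma_s^2/\sigma^2\ge2\sigma_s/\sigma$.

If $n=1$, then any admissible signal satisfies
$$
b_1^2\,\mathcal I(d)=\mathbb E(y_t-e_t+\delta_t)^2\le\mathbb E\big(|y_t-e_t|+\delta_{\max}\big)^2 .
$$
The last expression is $\sigma^2$ times the right side of (15), which proves optimality. Finally, (16) follows from $\mathcal X=0$ and $\mathbb E\delta_t^2\le\delta_{\max}^2$. ∎

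**Remark 4.** Suppose that the controller has integral action, so that $M=(1-q^{-1})M_1$ with $M_1$ stable, and that $d_{\max}=\infty$. The same information matrix can then be approached by admissible signals. Divide time into blocks of length $T$ with a uniformly random origin. In each block, follow the relay until the running sum of $\delta_t$ reaches $\pm\lceil\varepsilon T\rceil\delta_{\max}$, or until $\lceil\varepsilon T\rceil$ steps remain. Then return the sum to zero and hold it there. The sum stays bounded, and hence so does $d_t$. By the ergodic theorem, the expected fraction of modified samples tends to $\varepsilon$ as $T\to\infty$. Since $\Psi_\delta$ is stable, the claim follows by letting $\varepsilon\to0$.

## 5 Examples

All examples use the model $\tilde y_t=b_1\tilde u_{t-1}+e_t$ with true value $b_1=1$, for which the calculations can be done by hand.

### 5.1 Size of the gain

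Let Assumptions 1–3 hold, let $d_{\max}=\infty$, and put $x=\delta_{\max}/\sigma$. The best independent signal multiplies the information by $1+x^2$, whereas the relay multiplies it by $1+2\sqrt{2/\pi}\,x+x^2$. At $x=0.1$, the increases are $1\%$ and $17\%$. The ratio between the two designs is largest at $x=1$, where it equals $1+\sqrt{2/\pi}\approx1.80$.

### 5.2 Effect of the noise distribution

The constant $\Gamma_1$ relies on Assumption 1. Let $e_t=\pm1$ with equal probabilities, and take $K=-1/(2+q^{-1})$, so that $y_t-e_t=e_{t-1}/2$. Under the single limit $\delta_{\max}=1/2$, independent signals give $\mathcal I\le1/2$. The choice $\delta_t=e_{t-1}/2$ gives $\mathcal I=1$, which is a gain of $2$.

### 5.3 One-step design

Noise dependence can also remove information. Take Gaussian noise with $\lambda=1$, the limits $d_{\max}=1$ and $\delta_{\max}=\infty$, and
$$
K=\frac1{1-(1+\rho)q^{-1}},\qquad 0<\rho<1 .
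$$
This controller is unstable, but the closed loop is stable. The controller output $u_t=\tilde u_t-d_t$ obeys $u_{t+1}=\rho u_t-d_t-e_{t+1}$. Without probing, $\mathcal I(0)=1/(1-\rho^2)$.

For this model, the one-step rule of [1, Section 4.3] maximizes $(u_t+d_t)^2$, and so selects $d_t=\operatorname{sign}(u_t)$. Then
$$
\mathbb E\cosh u_{t+1}=\mathrm e^{1/2}\,\mathbb E\cosh(\rho|u_t|-1)\le\mathrm e^{-1/2}\,\mathbb E\cosh u_t+\tfrac12\mathrm e^{3/2}.
$$
From any fixed initial state, $\limsup_t\mathbb E\cosh u_t<5.7$. Since $u^2\le2(\cosh u-1)$, we obtain $\limsup_t\mathbb E\tilde u_t^2<17$ for every $\rho$. As $\rho\to1$, the rule retains a vanishing fraction of the information available without probing. By (3), an independent signal never causes such a loss.

## 6 Conclusion

We have determined the largest benefit of letting a probing signal react to Gaussian noise in an ARMAX loop with zero reference and symmetric hard limits. Relative to periodic signals, it is a factor of $1+\sqrt\pi/2$ under one limit and $2$ under both. For the informative minimum-phase loops of Assumption 3, a relay obtains a gain of first order in the perturbation limit without losing information in any direction.

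These results concern long-run information at the true parameters. They do not address the transient cost of estimating those parameters. The best constants at a fixed model order, and a counterpart of the relay for non-minimum-phase systems, remain open.

## References

[1] J. Hu, D. Zachariah, T. Wigren and P. Stoica. Recursive experiment design for closed-loop identification of ARMAX systems with output perturbation limits. arXiv:2508.18813, 2025.

[2] G. C. Goodwin and R. L. Payne. *Dynamic System Identification: Experiment Design and Data Analysis*. Academic Press, 1977.

[3] L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 1999.

[4] X. Bombois, G. Scorletti, M. Gevers, P. M. J. Van den Hof and R. Hildebrand. Least costly identification experiment for control. *Automatica*, 42:1651–1662, 2006.

[5] H. Hjalmarsson, M. Gevers and F. De Bruyne. For model-based control design, closed-loop identification gives better performance. *Automatica*, 32:1659–1673, 1996.

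[6] J. C. Agüero and G. C. Goodwin. Choosing between open- and closed-loop experiments in linear system identification. *IEEE Transactions on Automatic Control*, 52, 2007.

[7] M. Gevers, X. Bombois, R. Hildebrand and G. Solari. Optimal experiment design for open and closed-loop system identification. *Communications in Information and Systems*, 11:197–224, 2011.

[8] A. Wagenmaker and K. Jamieson. Active learning for identification of linear dynamical systems. *Conference on Learning Theory*, 2020.

[9] A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. *International Conference on Machine Learning*, 2021.

[10] K. Ito and A. Proutiere. Optimal centered active excitation in linear system identification. arXiv:2604.05518, 2026.

[11] I. R. Manchester. Input design for system identification via convex relaxation. arXiv:1009.5614, 2010.

[12] T. M. Cover and S. Pombra. Gaussian feedback capacity. *IEEE Transactions on Information Theory*, 35:37–43, 1989.

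[13] J. J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.

[14] W. B. Davenport. Signal-to-noise ratios in band-pass limiters. *Journal of Applied Physics*, 24:720–727, 1953.

[15] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

## Appendix A: Proof of Lemma 1

Let $d$ be independent and admissible, with $|d_t|\le c$. For $\eta\in(0,1)$ and a positive integer $T$, define the window
$$
\chi_t=(1-\eta)\min\{1,\,T^{-1/2}\operatorname{dist}(t,T\mathbb Z)\}.
$$
Draw independent realizations $d^1,\dots,d^J$ of $d$. Set $d'_t=\chi_td^l_t$ for $(l-1)T<t\le lT$, and extend $d'$ with period $JT$. The input limit is preserved.

The window is $T^{-1/2}$-Lipschitz and vanishes at the block boundaries. For $t$ in block $l$ and all $i\ge0$, this gives
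$$
|d'_{t-i}-\chi_td^l_{t-i}|\le c\,i\,T^{-1/2}.
$$
The impulse response of $G_d$ decays exponentially, so $|G_dd'_t|\le(1-\eta)\delta_{\max}+O(T^{-1/2})$. Thus $d'$ satisfies (2) for large $T$.

By the law of large numbers, for large $J$ we can fix realizations such that any given finite set of autocorrelations of $d'$ is within $O(\eta+T^{-1/2})$ of those of $d$. The matrix $\mathcal D$ is an absolutely summable linear combination of autocorrelations, all bounded by $c^2$. Hence $\mathcal D(d')$ can be made arbitrarily close to $\mathcal D(d)$, and (3) completes the proof. ∎

## Appendix B: Proof of Lemma 2

Let $f^{(1)}=2\sum_l\operatorname{Re}f_{[l]}$. Different angular harmonics are orthogonal, so
$$
v(f)=\mathbb E(X+f^{(1)})^2=\sigma_0^2+2\,\mathbb E[Xf]+\mathbb E(f^{(1)})^2 . \tag{19}
$$
This expression is continuous in $f$ with respect to the mean square norm.

(a) For $f=\operatorname{sign}X$, we have $f^{(1)}=(4/\pi)\cos\phi_1$. Then (19) equals
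$$
2\sigma_0^2+2\sigma_0\sqrt{2/\pi}=2\Gamma_1\sigma_0^2 .
$$
Profiles that approximate this $f$ are obtained by multiplying a Fejér mean of $\operatorname{sign}(\cos\phi_1)$ by a continuous radial cutoff that vanishes near $0$ and $\infty$.

(b) By the Cauchy–Schwarz inequality, $\mathbb E(f^{(1)})^2\ge(\mathbb E[Xf])^2/\sigma_0^2$. It is therefore enough to make $\mathbb E[Xf]$ close to $\mathbb E|X|=\sigma_0^2$, while keeping $\mathcal Lf$ small.

Let $Y=\sum_lp_l^2\cos2\phi_l$. For $\tau,\eta>0$ and $0<\gamma<1/2$, define
$$
F(X,Y)=\tanh(X/\tau)\,(1+Y^2/\eta^2)^{-\gamma},\qquad f=\chi(p)F(X,Y).
$$
Here $\chi$ is a continuous symmetric cutoff with values in $[0,1]$. It equals $1$ when $\sum p_l^2\le3/2$ and $\max p_l\le N^{-1/4}/2$. It vanishes unless $\sum p_l^2\le2$ and $\max p_l\le N^{-1/4}$.

The derivatives of $F$ up to order four are bounded. The chain rule gives
$$
\begin{aligned}
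\partial_{\phi_l}^2F&=-p_l\cos\phi_l\,F_X-4p_l^2\cos2\phi_l\,F_Y+p_l^2\sin^2\phi_l\,F_{XX}+O(p_l^3),\\
\partial_{\phi_l}^4F&=p_l\cos\phi_l\,F_X+16p_l^2\cos2\phi_l\,F_Y+p_l^2(3\cos^2\phi_l-4\sin^2\phi_l)F_{XX}+O(p_l^3).
\end{aligned}
$$
Adding these and summing over $l$, we obtain on the support of $\chi$
$$
\mathcal LF=Y(3F_{XX}+12F_Y)+O(N^{-1/4}),
$$
with a constant that depends only on $\tau$, $\eta$ and $\gamma$. On this support $|Y|\le2$, so $|YF_{XX}|\le2\eta^{2\gamma}/\tau^2$ and $|YF_Y|\le2\gamma$. Thus
$$
|\mathcal Lf|\le6\eta^{2\gamma}/\tau^2+24\gamma+O(N^{-1/4}).
$$

First choose $\tau$ so that $\mathbb E[X\tanh(X/\tau)]$ is close to $\mathbb E|X|$. Then choose $\gamma$, and then $\eta$, so that the first two terms above sum to at most $\delta_{\max}/4$.

The $p_l^2$ are independent exponential variables with mean $4/(\pi N)$, and $4/\pi<3/2$. Hence $\chi\to1$ and $Y\to0$ in probability as $N\to\infty$. For large $N$, both required bounds therefore hold.

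Finally, convolve $f$ in the angles with a product of Fejér kernels of high degree. This gives a profile, preserves the bound on $\mathcal Lf$, and changes $f$ arbitrarily little. ∎

## Appendix C: Proof of Lemma 3

By the mean ergodic theorem, the limits
$$
\hat z_k=\lim_{T\to\infty}\frac1T\sum_{t=1}^Tz_t\mathrm e^{-\mathrm ik\cdot\omega t}
$$
exist in mean square, and $\mathbb E|\hat z_k|^2=\mu\{k\cdot\omega\}$. Along a subsequence of $T$, they exist almost surely for all $k$ with $\max|k_l|\le9$. Fix such a realization.

For a real trigonometric polynomial $Q$ with these frequencies, let $\langle z,Q\rangle$ be the corresponding limit of $T^{-1}\sum_tz_tQ(t\omega)$. Weyl's equidistribution theorem gives
$$
|\langle z,Q\rangle|\le\|Q\|_1,
$$
where norms refer to the uniform probability measure on the torus. We can choose weights with $\sum p_l^2=1$ and phases $\phi_l^\circ$ so that
$$
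Q_0=\sqrt2\sum_lp_l\cos(\phi_l+\phi_l^\circ)\quad\text{satisfies}\quad\langle z,Q_0\rangle=\Big(2\sum_l|\hat z_{[l]}|^2\Big)^{1/2}.
$$

(a) For $N=1$, we have $\|Q_0\|_1^2=8/\pi^2$, which proves the claim.

(b) We lower the $L^1$ norm of $Q_0$ by adding higher harmonics, using a variant of the classical Riesz product. Rotating the angles changes neither norms nor frequencies, so we write the construction for $\phi^\circ=0$.

Fix $\tau>0$ and let $\mathcal H=\{l:|p_l|>\tau\}$, which has at most $\tau^{-2}$ elements. Let $\nu(\phi)=\frac{128}{35}\cos^8\phi$, and define
$$
Q=\sqrt2\,\prod_{l\in\mathcal H}\nu(\phi_l)\,\Big(\frac59\sum_{l\in\mathcal H}p_l\cos\phi_l+\sum_{l\notin\mathcal H}p_l\cos\phi_l\Big).
$$
The harmonics of order at most one in $\nu$ sum to $1$, and those in $\nu\cos\phi$ sum to $\frac95\cos\phi$. Therefore $Q-Q_0$ contains only frequencies with $2\le\max|k_l|\le9$. Moreover,
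$$
\|Q-Q_0\|_2\le\|Q\|_2\le4^{1/\tau^2}.
$$

Since $\nu$ is a probability density with respect to the uniform measure, $\|Q\|_1=\mathbb E|\sum_lp_lV_l|$ for independent symmetric variables $V_l$. For $l\in\mathcal H$, they satisfy $|V_l|\le5\sqrt2/9<\sqrt{2/\pi}$. For $l\notin\mathcal H$, they have unit variance and $|V_l|\le\sqrt2$.

Let $G_l$ be independent standard Gaussian variables. For $l\in\mathcal H$, replace $V_l$ first by
$$
\sqrt{2/\pi}\operatorname{sign}G_l=\mathbb E[G_l\mid\operatorname{sign}G_l],
$$
and then by $G_l$. By convexity, neither replacement lowers the expectation.

For the remaining terms, we use the following form of the central limit theorem [15, Chapter 3]. If independent centered variables $Y_l$ have total variance $s^2>0$, then replacing their sum by a $\mathcal N(0,s^2)$ variable changes the expectation of a $1$-Lipschitz function by at most $c\sum\mathbb E|Y_l|^3/s^2$, where $c$ is an absolute constant. With $Y_l=p_lV_l$ for $l\notin\mathcal H$, this error is at most $\sqrt2\,c\,\tau$. Hence
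$$
\|Q\|_1\le\sqrt{2/\pi}+\sqrt2\,c\,\tau .
$$

Take $\tau=\varepsilon/(\sqrt2c)$ and $c_\varepsilon=4^{1/\tau^2}$. Writing $Q_0=Q-(Q-Q_0)$ and applying the Cauchy–Schwarz inequality gives
$$
\Big(2\sum_l|\hat z_{[l]}|^2\Big)^{1/2}\le\sqrt{2/\pi}+\varepsilon+c_\varepsilon\Big(\sum_{2\le\max|k_l|\le9}|\hat z_k|^2\Big)^{1/2}.
$$
The claim follows by taking the root mean square over realizations and using Minkowski's inequality. ∎
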